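# On the Length of Finite-Step Convergence in Unregularized Policy Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Zhang [11] showed that unregularized policy mirror descent (PMD) can reach an optimal policy in finitely many steps when its mirror map has a bounded gradient. This note shows that the number of steps can be exponential, however the step sizes are chosen. For every strictly convex mirror map of this kind and every $n\ge2$, we construct a discounted MDP with two actions and $O(n^2)$ states. On it, PMD started from the uniform policy has value error at least $\frac{1}{5(1-\gamma)}$ for $2^n$ iterations, under every sequence of step sizes. The same holds for projected policy gradient. For the Euclidean distance the MDP has polynomial bit size, so no schedule, line search or choice in hindsight makes either method polynomial.

## 1 Introduction

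We consider tabular discounted MDPs with exact policy evaluation. One line of work on PMD bounds the value error. Lan [8] and Xiao [15] obtained linear rates with growing step sizes, and Bhandari and Russo [2] obtained them with line search.

Another line concerns the policy. Lin and Zhang [11] found that the Euclidean distance, like other divergences with a bounded mirror gradient, yields an exactly optimal policy after finitely many steps. Liu et al. [12] gave explicit termination times for Euclidean PMD and projected policy gradient. Li and Wei [10] did so for decomposable mirror maps, and Ju and Lan [7] removed the advantage gap from the bound by adaptive steps. All these bounds grow at least linearly with the horizon $1/(1-\gamma)$, which can be exponential in the size of the input. Can better step sizes remove this factor?

The known lower bounds leave the question open. Johnson et al. [6] allow arbitrary step sizes, but their bound lasts only for a number of iterations linear in $|\mathcal S|$. Li et al. [9] treat softmax policy gradient with a restricted step size. Policy iteration, the large-step limit of PMD, has exponential lower bounds [3, 5], and Zhong and Ye [17] recently extended these to deterministic MDPs. Those proofs follow a single trajectory of deterministic policies. A PMD schedule has far more freedom: it can follow the continuous flow with tiny steps, stop at a near-tie, and then take a huge step.

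We prove that this freedom does not help, by building one MDP that forces every schedule to run a binary counter. Two ingredients come from Friedmann [4] and Fearnley [3]: a gain hidden behind a nearly closed loop, and a lane that delays the closing of the loop. The wiring of the counter resembles that of Melekopoglou and Condon [13]. The new ingredient is a loop whose delay survives steps of every size. Its analysis uses the Bregman potential as a lower bound, as Bailey and Piliouras [1] did for zero-sum games.

## 2 Preliminaries

We write $[y]_0^1=\min\{1,\max\{0,y\}\}$ and identify the signs $\pm$ with $\pm1$. Step $k$ takes the policy from time $k$ to time $k+1$.

### 2.1 Notation of MDP

We follow [11, 15]. An MDP is a tuple $(\mathcal S,\mathcal A,P,R,\gamma)$ with costs $R_{s,a}\in[0,1]$ to be minimized. The value functions of a policy $\pi$ satisfy
$$Q_{s,a}(\pi)=R_{s,a}+\gamma\sum_{s'}P(s'|s,a)V_{s'}(\pi),\qquad V_s(\pi)=\langle Q_s(\pi),\pi_s\rangle .$$
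The optimal values are $V^*$ and $Q^*$, and $\Pi^*$ is the set of optimal policies. The gap $\Delta$ is the smallest positive value of $Q^*_{s,a}-V^*_s$. Throughout, $\rho$ is the uniform distribution on $\mathcal S$, and
$$V_\rho=\rho^\top V,\qquad d_\rho(\pi)^\top=(1-\gamma)\rho^\top(I-\gamma P(\pi))^{-1}.$$

### 2.2 Policy Mirror Descent

Let $D$ be the Bregman divergence of a mirror map $h$. We study
$$\pi_s^{(k+1)}=\arg\min_{p\in\Delta(\mathcal A)}\Big\{\eta_k w_s^{(k)}\langle Q_s(\pi^{(k)}),p\rangle+D(p,\pi^{(k)}_s)\Big\}\tag{1}$$
with either of two choices of weights.

- **PMD:** $w_s^{(k)}=1$.
- **Gradient version:** $w^{(k)}_s=d_{\rho,s}(\pi^{(k)})/(1-\gamma)$. Here $w_sQ_s$ is the gradient of $V_\rho$ with respect to $\pi_s$, so the Euclidean distance gives projected policy gradient.

Our MDPs have two actions, *exit* and *stay*. Put $\bar h(x)=h(x,1-x)$, where $x$ is the probability of exit.

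**Definition 2.1.** The map $h$ is of *bounded type* if $\bar h$ is strictly convex and continuously differentiable on the closed interval $[0,1]$.

## 3 Finite-Step Convergence and Two Reductions

We first recall two upper bounds for comparison. Our proofs do not use them.

**Theorem 3.1** ([11, Theorem 4.3]). *Suppose $|\nabla_ah|\le M$ on the simplex. Run PMD from an interior policy with non-decreasing step sizes, and suppose $Q_{s,a}(\pi^{(k)})-Q_{s,a}^*\le E_k$ for all $s,a$, where $E_k\downarrow0$. Then $\pi^{(k+1)}\in\Pi^*$ once $\eta_k(\Delta-E_k)>4M$.*

**Theorem 3.2** ([14], improving [16]). *Policy iteration terminates after $O\big(|\mathcal S||\mathcal A|\lceil\frac1{1-\gamma}\log\frac1{1-\gamma}\rceil\big)$ iterations.*

With two actions, (1) becomes a clipped additive update.

**Proposition 1.** *Let $h$ be of bounded type. Put $L=\bar h'(1)-\bar h'(0)$ and $y=(\bar h'(x)-\bar h'(0))/L$. Then $x=\sigma(y)$ for an increasing homeomorphism $\sigma$ of $[0,1]$, and (1) reads*
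$$y_s\leftarrow\big[y_s+\eta_kw_s(Q_{s,\rm stay}-Q_{s,\rm exit})/L\big]_0^1 .$$

*Proof.* As a function of $x$, the objective in (1) has the strictly increasing derivative $\eta_kw_s(Q_{s,\rm exit}-Q_{s,\rm stay})+\bar h'(x)-\bar h'(x_s^{(k)})$. ∎

It is convenient to specify an action by a *row* $\omega_0+\sum_{s'}\omega_{s'}v_{s'}$ with nonnegative coefficients.

**Proposition 2.** *Suppose the coefficients of each row, including $\omega_0$, sum to at most $\gamma$. After adding two absorbing states, there is an MDP in which $v=(1-\gamma)V(\pi)$ has entries in $[0,1]$ and $(1-\gamma)Q_{s,a}(\pi)$ equals the row of $(s,a)$.*

*Proof.* Add an absorbing bad state of cost 1 and an absorbing good state. All other costs are 0. The action moves to $s'$ with probability $\omega_{s'}/\gamma$, to the bad state with probability $\omega_0/\gamma$, and to the good state otherwise. The bad state has $v=1$ and the good state has $v=0$. ∎

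Since the step sizes are arbitrary, we absorb the constants $L$ and $1-\gamma$ into them. From now on the update is
$$y_s\leftarrow\big[y_s+\eta_kw_s\,(\text{stay row}-\text{exit row})\big]_0^1.\tag{2}$$

## 4 Slow Convergence of Policy

**Theorem 4.1.** *Let $h$ be of bounded type and $n\ge2$. There is an MDP with two actions, $10n^2+12n+4$ states and costs in $\{0,1\}$, and a state $s$, with the following property. Run either version of (1) from the uniform policy with any positive step sizes. Then*
$$V_s(\pi^{(k)})-V_s^*\ge\frac1{5(1-\gamma)}\qquad\text{for all }k\le2^n .$$
*For the squared Euclidean distance, $\gamma$ and all transition probabilities are rationals with $O(n^2\log n)$ bits.*

**Remark 4.2.** The MDP is fixed before the step sizes. The theorem therefore covers adaptive and random rules, exact line search, and the best schedule in hindsight. By (2), a sufficiently large step is a step of policy iteration. Theorem 3.2 then shows that any such MDP must have an exponentially long horizon.

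The MDP is a binary counter whose digits are stored in *locks*. A lock releases its gain only when almost all of its exit probability is gone. Before that, it must close a row of gates one at a time, and each gate takes a long step. Locks of lower digits have fewer gates and respond to shorter steps, so they finish first. When one finishes, a clock signal changes sign and the waiting locks start again.

### 4.1 The MDP

**Constants.** Set
$$K=2^n,\quad \ell_j=5j,\quad N=10n,\quad \lambda_j=\tfrac12\,16^{\,j-n},\quad \lambda=\lambda_0,\quad\tau=\lambda^3,$$
$$\phi(y)=\int_0^y\sigma,\qquad \phi_0=\phi(\sigma^{-1}(\tfrac12))\le\tfrac12,\qquad \Lambda=\max\{10n^2+12n+4,\ 16/\phi_0\}.$$
Then define, in this order,
$$m_0=\sigma^{-1}\Big(\frac{\phi_0}{4N}\Big),\quad c_0=\frac{\sigma(m_0/2)}{2N},\quad m_1=\frac{c_0m_0}8,\quad c=\frac{\sigma(m_1/4)}{2N},\quad r=\frac c4,\quad \nu=\frac{\phi_0r^N}{2K},$$
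$$\zeta=\sigma^{-1}\Big(\frac{\nu r\lambda}{24N}\Big),\qquad T_0=\frac{24\Lambda}{\tau\lambda},\qquad \theta=\frac{\zeta}{3\Lambda KT_0},\qquad T_1=\frac{4\Lambda}{c\theta\lambda},$$
and, for $j=1,\dots,n$,
$$\epsilon_j=\frac{m_1}{2\Lambda KT_j},\qquad\delta_j=\nu\epsilon_j,\qquad T_{j+1}=\frac{24N\Lambda}{\lambda\delta_j}.$$
These definitions give
$$c\le c_0,\quad \zeta\le m_1/4<m_0,\quad \theta\le\tau\lambda/72,\quad \epsilon_j/r\le\theta\lambda/2,\quad T_0<T_1<\dots<T_{n+1}.\tag{3}$$
Step $k$ is *$j$-long* if $\eta_k\ge T_j$. It is *short* if $\eta_k<T_0$.

**States.** For $0\le j\le n$ there are two *wire* states $\alpha_j,\beta_j$. The same letters denote their values $v$.

Each level $1\le j\le n$ has two *locks*, $(j,+)$ and $(j,-)$. A lock consists of $2\ell_j$ states called *gates*. They form two groups, $+$ and $-$, each indexed by $1\le i\le\ell_j$. The gate with index $\ell_j$ is the *top* gate of its group.

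**Rows.** In lock $(j,+)$ put $u=\alpha_j/2$ and $t=\beta_j/2$. In lock $(j,-)$ exchange $\alpha_j$ and $\beta_j$. The exit rows of the gates, called their *prices*, are
$$e_{+,i}=u+\theta\beta_0+\epsilon_jr^i,\qquad e_{-,i}=u+\theta\alpha_0+\epsilon_jr^i .$$
All gates $g$ of a lock have the same stay row,
$$W=p_jt+\frac{1-p_j}{2\ell_j}\sum_gv_g,\qquad p_j=\frac{\delta_j}{\delta_j+2\ell_j}.$$
A wire has two identical actions, with rows
$$\alpha_n=\tfrac12,\quad\beta_n=0,\qquad \alpha_{j-1}=\tfrac18(\alpha_j+\beta_j),\qquad\beta_{j-1}=\lambda_{j-1}+\tfrac14(W_{j,+}+W_{j,-}).$$
The coefficients of a stay row sum to $1-p_j/2$, and those of every other row sum to at most $3/4$. So Proposition 2 applies with $\gamma=1-\min_jp_j/2$. The number of states is $10n^2+12n+4$.

**Basic identities.** Within a lock, write $\ell,\epsilon,\delta$ for $\ell_j,\epsilon_j,\delta_j$, and put $X=\sum_gx_g$. Substituting $v_g=x_ge_g+(1-x_g)W$ into the stay row gives
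$$W=\frac{\delta t+\sum_gx_ge_g}{\delta+X}.\tag{4}$$
Thus $W$ is a weighted average in which $t$ has weight $\kappa:=\delta/(\delta+X)$ and $e_g$ has weight at least $x_g/(2N)$. The lock is *shut* if $X=0$, that is, if $\kappa=1$. We call $W-e_g$ the *drive* of gate $g$. It is the quantity that moves $y_g$ in (2).

Define the *signals* $z_j=(\alpha_j-\beta_j)/\lambda_j$, so that $z_n=1$ and $|z_j|\le1/\lambda$. All prices of a lock lie in $[u,u+2\theta]$. Hence $W$ exceeds $u-\kappa(u-t)$ by an amount in $[0,2\theta]$, and
$$z_{j-1}=2(\kappa_{j,+}-\kappa_{j,-})z_j-1-o_j,\qquad 0\le o_j\le\theta/\lambda\le\lambda^2.\tag{5}$$

Lock $(j,\xi)$ is *attracted* if $\xi z_j\ge1/5$, and *repelled* if $\xi z_j\le-1/5$. Since $u-t=\xi\lambda_jz_j/2$, every gate satisfies
$$e_g-t\ge\lambda/12\ \text{ if the lock is attracted},\qquad t-e_g\ge\lambda/12\ \text{ if it is repelled}.\tag{6}$$

**Weights.** All gates of a lock have the same weight $w$, and
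$$1/\Lambda\le w\le\max\{1,4/X\}.\tag{7}$$
This is clear for PMD. In the gradient version,
$$w_s=\rho_s+\gamma\sum_{s'}w_{s'}P_{s',s}(\pi).$$
Every row gives the same coefficient to all gates of a lock, so their weights are equal and at least $1/|\mathcal S|$. Now sum the identity over the non-absorbing states. An exit row puts total coefficient at most $3/4$ on those states, so $wX/4\le1$.

Within a group, the drive increases with the index. The gates start out equal, so the top gate always has the largest $y$ in its group.

### 4.2 A Single Lock

Fix a lock at level $j$. All times below are at most $K$. Define
$$\Phi=\sum_g\Big(\phi(y_g)+\frac{\delta}{2\ell}\,y_g\Big).$$
Up to scaling and the small linear term, this is the Bregman distance to the policy that always stays. Since $\Phi\le X+\delta$, we have $\kappa\le\delta/\Phi$.

The lock is *open* if $\Phi\ge\delta/\tau$, which implies $\kappa\le\tau$. It is *charged* at time $k$ if $\Phi\ge\phi_0(1-\frac k{2K})$.

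**Lemma 4.3.**

1. *A charged lock has $w\le\Lambda$ and $\kappa\le\epsilon r^N\le\theta$. One of its top gates has $y\ge m_0$. A short step changes each $y_g$ by at most $\zeta/K$.*
2. *A charged lock stays charged during a step if it is repelled, if the step is short, or if some drive is at least $\epsilon r^N$.*
3. *A repelled lock that is open stays open. A 0-long step makes a repelled lock open, and a $(j+1)$-long step makes it charged.*
4. *If an attracted lock has $\kappa>\tau$, then $\kappa$ does not decrease, and a 0-long step shuts the lock.*

*Proof.* For part 1, we have $\Phi\ge\phi_0/2$. Hence $X\ge\phi_0/4$ and $\kappa\le2\delta/\phi_0\le\epsilon r^N$. By (7), $w\le\Lambda$. Some gate has $x\ge\phi_0/(4N)$, and so does the top gate of its group. All drives have absolute value at most $2\theta+\kappa\le3\theta$, and $3\theta\Lambda T_0=\zeta/K$.

Now let $\Phi^+$ be the potential after a step. If some gate ends at $y=1$, then $\Phi^+\ge\phi_0$. Otherwise $y_g^+-y_g\ge\eta_kw(W-e_g)$ for all $g$. Convexity and (4) then give
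$$\Phi^+-\Phi\ge\eta_kw\sum_g\Big(x_g+\frac\delta{2\ell}\Big)(W-e_g)=\eta_kw\,\delta\,(t-\bar e),\tag{8}$$
where $\bar e$ is the unweighted mean price.

For a repelled lock, (6) and (7) yield
$$\Phi^+\ge\min\Big\{\phi_0,\ \Phi+\frac{\eta_k\delta\lambda}{12\Lambda}\Big\}.$$
Since $\phi_0\ge\delta/\tau$, this proves part 3 and the first case of part 2. In the other two cases of part 2, either a gate ends at 1 or $\eta_kw\le1/(\epsilon r^N)$. In the latter event, (8) bounds the loss by $\delta/(\epsilon r^N)=\phi_0/(2K)$.

For part 4, every drive is at most $-\tau\lambda/12+2\theta\le-\tau\lambda/24$. So no $y_g$ increases, and a 0-long step sends all of them to 0. ∎

Let $A$ and $B$ denote the two groups in either order, and put
$$\Gamma=e_{A,i}-e_{B,i}=\theta\lambda Bz_0 .$$
We say that $B$ *leads* in the lock if $\Gamma\ge\epsilon/r$, or equivalently $c\Gamma\ge4\epsilon$. A step is *firm for $B$* if $Bz_0\ge1/2$. By (3), $B$ leads in every lock at such a step. By the choice of $T_1$:

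> (F) A firm 1-long step sends each gate with drive at least $c\Gamma/2$ to 1, and each gate with drive at most $-c\Gamma/2$ to 0.

**Lemma 4.4.** *Suppose the lock is charged and $B$ leads.*

1. *Every $B$-gate has drive at least $-\epsilon$, and every $A$-gate has drive at least $-2\Gamma$.*
2. *If the top $A$-gate has $y\ge m_0/2$, then every $B$-gate has drive at least $c_0\Gamma/2$.*
3. *If gate $(B,i)$ has $y\ge m_1/4$, then every $A$-gate has drive at most $-c\Gamma/2$, and every gate $(B,i')$ with $i'>i$ has drive at least $\epsilon r^N$.*

*Proof.* Subtract a common constant from $t$, $W$ and the prices, so that $e_{B,i}=\epsilon r^i$ and $e_{A,i}=\Gamma+\epsilon r^i$. The term containing $t$ contributes at most $\epsilon r^N$ to (4) in absolute value. In the three cases we obtain, respectively,
$$W\ge-\epsilon r^N,\qquad W\ge c_0\Gamma-\epsilon r^N,\qquad 4\epsilon r^{i+1}-\epsilon r^N\le W\le(1-c)\Gamma+\epsilon r+\epsilon r^N .$$
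The claims follow from $r+r^N\le1$ and $c_0\Gamma\ge c\Gamma\ge4\epsilon$. ∎

The lock is *armed for $B$* if it is charged and its top $A$-gate has $y\ge m_0$. The next lemma shows that such a lock cannot close early.

**Lemma 4.5.** *Suppose the lock is armed for $B$ at time $k'$, and $B$ leads at steps $k',\dots,k''-1$. Suppose at most $\ell-2$ of these steps are $j$-long. Then the lock is charged at all times in $[k',k'']$. If two of the steps are firm and 1-long, then at time $k''$ all $A$-gates are at 0 and gate $(B,\ell-1)$ has $y\ge m_1/2$.*

*Proof.* Let $k^*\ge k'$ be the first time at which all $B$-gates have $y\ge m_1$, with $k^*=\infty$ if there is none.

While the top $A$-gate has $y\ge m_0/2$, all $B$-drives are at least $c_0\Gamma/2$, so the lock stays charged. By the time that gate first falls below $m_0/2$, Lemma 4.4(1) gives $\sum_k\eta_kw\Gamma>m_0/4$. Every $B$-gate has then reached $c_0m_0/8=m_1$. So the top $A$-gate has $y\ge m_0/2$ at all times before $k^*$.

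For $k^*\le k\le k''$, let $J\le\ell-2$ be the number of $j$-long steps in $[k^*,k)$. We claim that the lock is charged at time $k$, and that every gate $(B,i)$ with $i>J$ has $y\ge m_1/2$.

Assume this up to time $k$. Lemma 4.4(3), applied to gate $(B,J+1)$, gives drive at least $\epsilon r^N$ to all higher $B$-gates. There is at least one such gate, so the lock stays charged. Moreover, until the count $J$ reaches $i$, gate $(B,i)$ can decrease only during steps that are not $j$-long. Its total loss in those steps is at most $K\Lambda T_j\epsilon=m_1/2$. This proves the claim at time $k+1$.

For the last statement, Lemma 4.4(2) and (F) show that $k^*$ has occurred by the end of the first firm 1-long step. From then on, Lemma 4.4(3) bounds all $A$-drives by $-c\Gamma/2$. The second such step sends the $A$-gates to 0, where they remain. ∎

**Lemma 4.6.** *Consider an interval of steps that are all firm for $B$.*

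1. *Suppose the lock is attracted throughout and its $A$-gates start at 0. Then it is shut after $\ell$ steps that are $(j+1)$-long.*
2. *Suppose the lock is repelled throughout and at least three steps are $(j+1)$-long. Then at the end it is charged and its $A$-gates are at 0.*

*Proof.* For part 1, every $A$-gate has a higher price than every $B$-gate. Suppose all gates with a higher price than $(B,i)$ are at 0. Then (4) gives $W\le\kappa t+(1-\kappa)e_{B,i}$. So gate $(B,i)$ and all gates with a higher price have drive at most
$$-\kappa\lambda/12\le-\delta\lambda/(24N).$$
The gates with a higher price stay at 0, and the next $(j+1)$-long step sends $(B,i)$ to 0. Now induct on $i$.

For part 2, the first long step charges the lock, and it stays charged. The top $B$-gate never decreases, because its price is below $t$ and below all other prices. Just before the second long step, one of the top gates has $y\ge m_0$. If it is the top $A$-gate, that step sends all $B$-gates to 1. In either case the top $B$-gate has $y\ge m_0$ from then on. By Lemma 4.4(3) and (F), the third long step sends the $A$-gates to 0, where they remain. ∎

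It remains to control a step of arbitrary size taken near a tie between the two groups.

**Lemma 4.7.** *Suppose the lock is charged and all $A$-gates have $y\le\zeta$. Then it is armed for $A$. Suppose in addition that $A$ does not lead, and that either the lock is repelled or gate $(B,\ell-1)$ has $y\ge m_1/4$. Then the lock is still armed for $A$ after a step of any size.*

*Proof.* Since $\zeta<m_0$, Lemma 4.3(1) shows that the top $B$-gate has $y\ge m_0$. This is the first claim. By (4),
$$(\delta+X)(W-e_{B,\ell})=\delta(t-e_{B,\ell})+\sum_gx_g(e_g-e_{B,\ell}).$$
The terms from $B$-gates are nonnegative. As $A$ does not lead, the terms from $A$-gates sum to at least $-N\sigma(\zeta)\cdot2\epsilon/r=-\delta\lambda/12$.

If the lock is repelled, the right side is nonnegative by (6). In the other case, gate $(B,\ell-1)$ contributes at least $2Nc\,\epsilon(r^{\ell-1}-r^\ell)\ge4N\epsilon r^\ell$. The drive of the top $B$-gate is then at least
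$$\frac{4N\epsilon r^\ell-2\delta}{2N}\ge\epsilon r^N .$$
In both cases the top $B$-gate does not decrease, and the lock stays charged by Lemma 4.3(2). ∎

### 4.3 Proof of Theorem 4.1

Let $b=\sum_{i=1}^nb_i2^{i-1}$ be a counter value, with digits $b_i\in\{0,1\}$. Put $\xi_n=+1$ and $\xi_{i-1}=2b_i-1$. At level $i$, call $(i,\xi_i)$ the *front* lock and $(i,-\xi_i)$ the *rear* lock. A front lock is *waiting* if $b_i=0$. Put $B=\xi_0$ and $A=-B$.

We say that *phase $b$ starts at time $k_0$* if the following hold.

- **(P1)** At each level with $b_i=1$, the front lock is shut and the rear lock is open.
- **(P2)** Each waiting lock is armed for $B$ at time $k_0$, or else was armed for $B$ at time $k_0-1$ with $B$ leading.

In both cases of (P2) the lock is charged at time $k_0$, by Lemma 4.5. Under the uniform policy, every lock has $\Phi\ge\phi_0$ and every gate has $y\ge m_0$. So phase 0 starts at time 0.

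Suppose phase $b\le2^{n-1}-2$ starts at time $k_0$, and let $j<n$ be the least index with $b_j=0$. We show that phase $b+1$ starts at least four steps later, and that lock $(n,+)$ has $\kappa\le\tau$ in the meantime. If time $K$ is reached first, the argument simply stops there.

**Step 1: the signals.** Call level $i$ *regular* if either $b_i=1$ and it satisfies (P1), or $b_i=0$ and its front lock has $\kappa\le\tau$. Suppose level $i$ is regular and $\xi_iz_i\ge0$. Then (5) gives
$$z_{i-1}\ge2\xi_iz_i-1-3\lambda^2\quad\text{if }b_i=1,\qquad z_{i-1}\le-1+2\lambda^2\quad\text{if }b_i=0 .$$
If all levels above $i$ are regular, downward induction from $z_n=1$ therefore yields
$$\xi_iz_i\ge1-3\lambda^2(2^{n-i}-1)\ge\tfrac12.\tag{9}$$

**Step 2: the lowest waiting lock finishes first.** Let $k_1>k_0$ be the first time at which some waiting lock has $\kappa>\tau$. By (9) and Lemma 4.3(3,4), property (P1) persists through time $k_1$. During $[k_0,k_1)$ all front locks are attracted, all rear locks are repelled, and all steps are firm for $B$.

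At least $\ell_j-2\ge3$ of these steps are $j$-long. Otherwise, even counting step $k_0-1$, Lemma 4.5 would show that every waiting lock is charged at time $k_1$.

At most $\ell_j+2$ of these steps are $(j+1)$-long. Indeed, by Lemma 4.5 the waiting lock at level $j$ has its $A$-gates at 0 after the second $j$-long step. By Lemma 4.6(1), it is shut after $\ell_j$ further steps that are $(j+1)$-long.

For $i>j$ we have $\ell_j+3\le\ell_i-2$. So Lemma 4.5 applies up to time $k_1$ to every waiting lock above level $j$. Together with Lemmas 4.6(2) and 4.3(3), this gives the following at time $k_1$.

- (a) Each waiting lock above level $j$ is charged, its $A$-gates are at 0, and its gate $(B,\ell-1)$ has $y\ge m_1/2$.
- (b) Each rear lock below level $j$ is charged, and its $A$-gates are at 0.
- (c) The rear lock at level $j$ is open.

By (a), the waiting lock with $\kappa>\tau$ is the one at level $j$.

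**Step 3: this lock shuts.** Let $k_2\ge k_1$ be the first 0-long step from time $k_1$ on. The short steps before it keep the locks in (a) and (b) charged. They move each gate of these locks by at most $\zeta\le m_1/4$ in total.

By (9) and Lemma 4.3(3,4), all levels above $j$ remain regular through time $k_2$. So (9) holds for all $i\ge j$ at these times. Lemma 4.3(4) now shows that the front lock at level $j$ is shut after step $k_2$. Its rear lock is still open, and (P1) still holds above level $j$. This is (P1) for $b+1$ at time $k_2+1$.

**Step 4: the other locks start again.** Passing from $b$ to $b+1$ reverses exactly the signs $\xi_0,\dots,\xi_{j-1}$. So $A$ and $B$ exchange roles, and the new waiting locks are those in (a) and (b). By Lemma 4.7, each of them is armed for $A$ at time $k_2$.

If $A$ leads in such a lock at time $k_2$, the lock satisfies the second case of (P2). Suppose $A$ does not lead. For a lock in (a), Lemma 4.7 gives the first case of (P2) at time $k_2+1$. For a lock in (b), the same lemma applies once we show that the lock is repelled at time $k_2$.

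Locks of type (b) exist only if $j>1$, and then $B=+$. Since $A$ does not lead, $z_0>-1/2$. The rear locks below level $j$ are charged, so (5) gives
$$z_{i-1}\le2\max\{\xi_iz_i,0\}-1+2\lambda^2\qquad(1\le i<j).$$
Thus $z_{i-1}>-1/2$ implies $\xi_iz_i\ge1/5$. Because $\xi_i=+1$ for $i\le j-2$, we can apply this successively for $i=1,\dots,j-1$. Hence all rear locks below level $j$ are repelled, as required.

So phase $b+1$ starts at time $k_2+1\ge k_0+4$.

**Step 5: conclusion.** Phases $0,\dots,2^{n-1}-2$ take at least $4(2^{n-1}-1)\ge K$ steps in total. Hence lock $(n,+)$ has $\kappa\le\tau$ at all times $k\le K$.

In this lock $u=1/4$ and $t=0$. Each of its gates therefore has $v\ge(1-\tau)/4\ge1/5$. A policy that always stays in this lock gives the same gates $v=0$. Since $v=(1-\gamma)V$, the bound holds with $s$ any of these gates. The bit size is verified in Section 4.4. ∎

### 4.4 The Example of Euclidean Distance

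For $h(p)=\frac12\|p\|_2^2$ we have $\sigma(y)=y$ and $\phi_0=1/8$, so all constants are rational.

The numbers $m_0,c_0,m_1,c,r$ have $O(\log n)$ bits. The numbers $\nu,\zeta,\theta,T_0,T_1$ have $O(n\log n)$ bits. So does the ratio
$$\frac{T_{j+1}}{T_j}=\frac{48N\Lambda^2K}{\lambda\nu m_1},$$
which does not depend on $j$. Hence $\epsilon_j$, $\delta_j$, $\gamma$ and the transition probabilities have $O(n^2\log n)$ bits. This completes the proof of Theorem 4.1.

By Cramer's rule, $\log(1/\Delta)$ is also at most polynomial in $n$. We obtain the following.

**Corollary 4.8.** *For Euclidean PMD and for projected policy gradient, no step-size rule guarantees termination within a number of iterations polynomial in $|\mathcal S|$, $|\mathcal A|$, $\log\frac1{1-\gamma}$, $\log(2+\frac1\Delta)$ and the bit size of the MDP. The same is true for reaching $(1-\gamma)\|V(\pi)-V^*\|_\infty<1/5$.*

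The averaged objective is also slow to converge. Lock $(n,+)$ has $10n$ gates and $|\mathcal S|\le17n^2$, so
$$V_\rho(\pi^{(k)})-V^*_\rho\ge\frac1{9n(1-\gamma)}\qquad\text{for all }k\le2^n .$$

### 4.5 Application to Common Divergences

1. **Tsallis divergence with $q>1$.** This map is of bounded type, with
$$\sigma^{-1}(x)=\tfrac12\big(1+x^{q-1}-(1-x)^{q-1}\big)=\Theta\big(x^{\min\{1,q-1\}}\big)\quad\text{as }x\to0 .$$
The constants use $\sigma$ and $\sigma^{-1}$ a fixed number of times. So Theorem 4.1 holds with $\log\frac1{1-\gamma}=O_q(n^2\log n)$.

2. **KL divergence, and Tsallis divergence with $0<q<1$.** Here $\bar h'$ is unbounded at the endpoints. A finite step from an interior policy never reaches an endpoint at which $\bar h'$ is unbounded. So exact termination already fails on a one-state MDP.

The argument in item 2 applies whenever $\bar h'$ is unbounded, and Theorem 4.1 applies otherwise. This settles exact termination for all strictly convex mirror maps.

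**Corollary 4.9.** *Let $\bar h$ be continuous and strictly convex on $[0,1]$, and differentiable on $(0,1)$. For every $n\ge2$ there is a two-action MDP with $O(n^2)$ states on which PMD from the uniform policy has $\pi^{(k)}\notin\Pi^*$ for all $k\le2^n$, whatever the step sizes.*

| Divergence | Update | Iterations to reach $\Pi^*$ under the best step sizes | $\log\frac1{1-\gamma}$ in the example |
|---|---|---|---|
| Euclidean | PMD | more than $2^n$ | $O(n^2\log n)$ |
| Euclidean | projected policy gradient | more than $2^n$ | $O(n^2\log n)$ |
| Tsallis, $q>1$ | either version | more than $2^n$ | $O_q(n^2\log n)$ |
| KL; Tsallis, $0<q<1$ | either version | never reached | $O(1)$ |

*Table 1: Exact termination on worst-case MDPs with $O(n^2)$ states and two actions.*

## 5 Discussion

Theorem 4.1 concerns all schedules at once, so we report no experiments. We close with three observations on its scope.

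1. **The common step size is essential.** Suppose each state of a two-action MDP could use its own nonnegative step size, chosen in hindsight. Fix a deterministic optimal policy. Until the iterate is optimal, the action of that policy is strictly improving at some state. Moving only that state to that action each time finishes within $|\mathcal S|$ iterations.

2. **Steep mirror maps are covered only for exact termination.** For the KL divergence, Corollary 4.9 says nothing about approximate optimality. Our construction relies on the clipping in (2).

3. **The exact growth rate remains open.** Our lower bound is $2^{\Omega(\sqrt{|\mathcal S|})}$. We do not know whether $2^{\Omega(|\mathcal S|)}$ iterations can be forced under all schedules. Nor do we know whether a fixed power of $1/(1-\gamma)$ can be forced with polylogarithmically many states.
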